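\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bc}{\bm{c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Frequency Principle for Targets with Many Components:\\ Characterization, Impossibility, and a Local Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
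In this paper, we determine when gradient descent on a linear approximation class learns the many Fourier coefficients of one target in the order of their frequencies. For a uniformly random target, we prove that this happens if and only if training acts asymptotically as a monotone Fourier multiplier. We then prove that the principle fails for every spectrally accurate class with a decaying spectrum. For such classes, which include Legendre, Gaussian-kernel and tanh classes, and for Gaussian targets with any power-law spectrum, a positive proportion of frequency pairs is learned in the wrong order, by any prescribed factor in both frequency and time. Finally, for analytic classes such as tanh features of polynomial width, we show that the principle holds for every target once it is localized. Any windowed Fourier coefficient at position $x$ and frequency $k$ that is not exponentially small is learned at time $\exp((2+o(1))F(x,k))$, where $F(x,\cdot)$ is a norm obtained from a pluripotential extremal function.
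\end{abstract}

\section{Introduction}\label{sec:intro}
The frequency principle, or spectral bias, asserts that gradient methods fit the slowly varying part of a target earlier than its oscillatory part \cite{xu2019,rahaman,xu2020}. It is usually tested by training on one target and recording when the relative error of each Fourier coefficient becomes small. Realistic targets have many components, and on a bounded domain each component affects the errors of all the others. The basic question is for which models the components are nevertheless learned in order.

One line of work deduces a preference for low frequencies from Fourier decay. Xu et al.~\cite{xu2020} used the exponential decay of the transform of $\tanh$, Rahaman et al.~\cite{rahaman} used the piecewise linearity of ReLU networks, and Luo et al.~\cite{luo} used Sobolev regularity. These estimates control gradients and changes of the output. They do not order the learning times of individual coefficients.

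Another line of work uses the eigenvalues of the training operator. They give the rates of individual frequencies when a symmetry diagonalizes the operator, as for uniform spherical data \cite{basri2019,cao} and periodic translation-invariant dictionaries \cite{dolean}. They also explain the slowness of smooth kernels and shallow networks \cite{mabelkin,zhang}. Position-dependent rates for ReLU kernels appear in \cite{basri2020,velikanov}. Particular violations of the principle are described in \cite{emawu,zhai}, and \cite{ainslie} stresses the difference between the kernel eigenbasis and the Fourier basis. The closest work is that of Wang and Gu \cite{wanggu}, who treat an arbitrary class
\begin{equation}\label{eq:class}
h_{\bc}(x)=\sum_{s=1}^n c_s\phi_s(x)
\end{equation}
on a box. They measure learning against the attainable limit and give sufficient conditions for the order of two frequencies, trained separately or together. They leave open which bases produce frequency order, what happens with more than two components, and what happens when the basis evolves.

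In this paper, we use their learning time to study targets with arbitrarily many components. There are three contributions. First, we characterize the classes that obey the frequency principle for a uniformly random target. Theorem~\ref{thm:char} shows that the proportion of inverted pairs tends to zero if and only if an explicit functional of the single-frequency learning curves tends to zero. No regularity of the basis is assumed. For example, ReLU features on an interval obey the principle exactly when their breakpoints are uniformly distributed.

Second, we prove that the frequency principle is incompatible with spectral accuracy. Suppose that the leading eigenspaces approximate analytic functions geometrically and that the eigenvalues decay at least like a power. Theorem~\ref{thm:imp} shows that, for every $M$, a positive proportion of frequency pairs has the following property: one frequency is $M$ times higher than the other and is learned $M$ times sooner. This holds with overwhelming probability for Gaussian targets of any power-law smoothness. It applies to the one-dimensional Legendre family used in \cite{wanggu} to illustrate low-frequency priority.

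Third, we identify a form of the principle that is true for analytic classes. Theorem~\ref{thm:local} determines the exact exponential order of the learning time of each \emph{windowed} Fourier coefficient, for all targets at once. The frequencies learned at a given point form a symmetric convex body, which dilates like $\log t$ and depends on the point. For tanh features the law holds at polynomial width, persists when half of the inner parameters are trained within their initial weight range, and has a different exponent from the one suggested by Fourier decay. Table~\ref{tab:comparison} places these results beside earlier ones.

\begin{table}[!htbp]
\centering
\caption{Results on the order in which frequencies are learned.}\label{tab:comparison}
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{.15\textwidth}p{.24\textwidth}p{.33\textwidth}p{.19\textwidth}@{}}
\hline
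Work & Setting & Conclusions & Tools\\
\hline
Xu et al.~\cite{xu2020} & Shallow tanh networks with small weights & Low frequencies dominate the gradient & Fourier decay\\
Basri et al.~\cite{basri2019}, Cao et al.~\cite{cao} & ReLU kernels with uniform spherical data & Rates of spherical harmonics & Diagonalization\\
Wang and Gu \cite{wanggu} & Finite linear classes; one or two components & Time bounds; sufficient conditions for order & Local spectral measures\\
\hline
This work & Finite or infinite linear classes; arbitrarily many components & Necessary and sufficient condition; failure under spectral accuracy; exact local law for analytic classes & Gaussian shifts and concentration; pluripotential theory\\
\hline
\end{tabular}
\end{table}

Several ideas come from approximation theory. The high resolution of polynomials near the boundary, which drives Theorem~\ref{thm:imp}, also underlies the impossibility theorem of Platte, Trefethen and Kuijlaars \cite{ptk} for equispaced samples. Potential theory is known to govern the eigenvalues of analytic kernels and related widths \cite{widom,bandtlow}. Our norm $F$ is an analogue of the dual Baran metric. For the polynomial extremal function of a convex body, that metric is constructed in \cite{bedford,burns}, and Huang \cite{huang} shows that it describes the local frequencies of polynomials on symmetric convex bodies. We also use the contour shifts of analytic microlocal analysis \cite{sjostrand} and the standard construction of peak functions by $L^2$ estimates \cite{hormander}.

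Section~\ref{sec:prelim} fixes the notation and proves three Gaussian lemmas. Sections~\ref{sec:char}, \ref{sec:imp} and \ref{sec:local} contain the three main results, each followed by examples. Section~\ref{sec:conclusion} summarizes the results and their limits.

\section{Notation and preliminary results}\label{sec:prelim}
We first recall the learning times of \cite{wanggu}. We then introduce the random targets and the tools used to count their learned components.

\subsection{Approximation classes and learning times}
Let $\Omega=(-1,1)^d$, and let $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ be the inner product and norm of $L^2(\Omega)$. For a fixed $\vartheta\in\R^d$, the modes $\chi_k=2^{-d/2}\ee^{\ii k\cdot x}$, $k\in\Lambda=\pi(\mathbb Z^d+\vartheta)$, form an orthonormal basis. The letters $c,C$ denote positive constants that may change between occurrences. Degree means total degree.

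A linear class is a compact operator $\Phi:\bc\mapsto h_{\bc}$ from a Hilbert space of coefficients to $L^2(\Omega)$. For \eqref{eq:class} this space is $\C^n$. For features $\phi(x,\theta)$ with parameter law $\mu$, it is $L^2(\mu)$, and
\begin{equation}\label{eq:features}
h_{\bc}(x)=\int \bc(\theta)\phi(x,\theta)\,\dd\mu(\theta).
\end{equation}
The corresponding class of width $n$ has $\phi_s=n^{-1/2}\phi(\cdot,\theta_s)$, where $\theta_1,\theta_2,\ldots$ are independent with law $\mu$.

The training operator is $\cS=\Phi\Phi^*$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, $n\le\infty$ in number, with orthonormal eigenfunctions $q_j$. Let $P_m$ be the projection onto the span of $q_1,\ldots,q_m$, and let $P_V$ be the projection onto the closed span $V$ of all $q_j$. The class is complete if $V=L^2(\Omega)$. Gradient descent on $\frac12\norm{h_{\bc}-f}^2$ starts from $\bc^{(0)}=0$ and uses a step $0<\eta\le1/\lambda_1$. Its iterates satisfy
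\[
P_Vf-h^{(t)}=E_tf,\qquad E_t=(I-\eta\cS)^tP_V .
\]
For $0<\eps<1$, the learning time of frequency $k$ in the run with target $f$ is
\begin{equation}\label{eq:T}
T_\eps(k;f)=\min\{t:|X_k(s)|\le\eps|X_k(0)|\text{ for all }s\ge t\},\qquad X_k(t)=\ip{E_tf}{\chi_k}.
\end{equation}
The capacity of $k$ is $\ell_k=\norm{P_V\chi_k}^2$. When $\ell_k>0$, the local spectral measure, its mean, and the learning curve of the single target $\chi_k$ are
\[
\varpi_j(k)=\frac{|\ip{\chi_k}{q_j}|^2}{\ell_k},\qquad
\bar\lambda_k=\sum_j\varpi_j(k)\lambda_j,\qquad
\rho_k(t)=\sum_j\varpi_j(k)(1-\eta\lambda_j)^t .
\]

\subsection{Random targets and Gaussian estimates}
Let $g_k$ be independent standard complex Gaussians, and define the white noise $W(v)=\sum_kg_k\ip{\chi_k}{v}$. For $\alpha\ge0$, put $A\chi_k=(1+|k|)^{-\alpha}\chi_k$ and
\begin{equation}\label{eq:target}
f_\alpha=\sum_{k\in\Lambda}(1+|k|)^{-\alpha}g_k\chi_k,\qquad\text{so that}\qquad X_k(t)=W(AE_t\chi_k).
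\end{equation}
If $\alpha>d/2$, then $f_\alpha\in L^2(\Omega)$ almost surely. Otherwise the second formula defines $X_k$. In a finite class only the direction of $P_Vf$ affects \eqref{eq:T}. Thus $f_0$ is equivalent to a target drawn uniformly from the unit sphere of $V$.

\begin{lemma}\label{lem:max}
Let $v\in L^2(\Omega)$, let $H$ be a bounded operator, and set $Z=\sup_{m\ge0}|W(H(P_V-P_m)v)|$. Then $\EE Z^2\le4\norm H^2\norm v^2$. If $0\le a_1\le a_2\le\cdots\le1$, then almost surely
\[
\Bigl|W\Bigl(H\sum_ja_j\ip{v}{q_j}q_j\Bigr)\Bigr|\le Z .
\]
In particular, $\sup_t|W(HE_tv)|\le Z$.
\end{lemma}

\begin{proof}
With $a_0=0$, the sum equals $\sum_{m\ge0}(a_{m+1}-a_m)(P_V-P_m)v$, which gives the pointwise bound. For $H=I$, the variables defining $Z$ are the tails of a series of independent centered terms, and Doob's inequality gives the moment bound. For $\norm H\le1$, let $W'$ be an independent copy of $W$. Then $v\mapsto W(Hv)+W'((I-H^*H)^{1/2}v)$ is a white noise. Jensen's inequality, conditionally on $W$, reduces the claim to $H=I$.
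\end{proof}

Applying the lemma to $v=E_t\chi_k$, which tends to zero, shows that $T_\eps(k;f_\alpha)<\infty$ almost surely when $\ell_k>0$. The next lemma says that a perturbation of bounded norm has little effect on most trajectories.

\begin{lemma}\label{lem:avg}
Let $u_1,\ldots,u_N$ be unit vectors with $\sum_i|\ip{v}{u_i}|^2\le\norm v^2/\ell$ for all $v$. Then
\[
\frac1N\sum_{i=1}^N\sup_t|\ip{E_tv}{u_i}|\le3(N\ell)^{-1/4}\norm v .
\]
\end{lemma}

\begin{proof}
We may assume $\norm v=1$ and $N\ell\ge1$. The spectral expansion gives $\norm{E_sv-E_tv}^2\le\norm{E_sv}^2-\norm{E_tv}^2$ for $s\le t$. Divide $[0,1]$ into $L=\lceil\sqrt{N\ell}\rceil$ equal intervals, and choose one time $t_l$ for each interval visited by $\norm{E_tv}^2$. Then
\[
\sup_t|\ip{E_tv}{u_i}|\le L^{-1/2}+\Bigl(\sum_l|\ip{E_{t_l}v}{u_i}|^2\Bigr)^{1/2}.
\]
The average over $i$ is at most $L^{-1/2}+(L/(N\ell))^{1/2}$.
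\end{proof}

We write $W+v$ for the shifted noise $u\mapsto W(u)+\ip{v}{u}$.

\begin{lemma}\label{lem:shift}
Let $G_1,\ldots,G_N$ be real functionals of $W$ with $N^{-1}\sum_i|G_i(W+v)-G_i(W)|\le L\norm v$ for all $v$. Suppose that for each $i$ there is $v_i$ with $\norm{v_i}\le a$ and $\PP(G_i(W+v_i)\ge1)\ge1/2$. Then, with $p=\ee^{-2a^2}/8$,
\[
\PP\bigl(\#\{i:G_i(W)>0\}<pN\bigr)\le\exp(-p^2/L^2).
\]
\end{lemma}

\begin{proof}
By the Cameron--Martin formula \cite{bogachev}, the density of $W+v$ with respect to $W$ is $\exp(2\operatorname{Re}W(v)-\norm v^2)$. Its second moment is $\exp(2\norm v^2)$. The Cauchy--Schwarz inequality therefore gives $\PP(G_i(W)\ge1)\ge2p$. The functional $\Psi=N^{-1}\sum_i\min\{1,\max\{G_i,0\}\}$ has mean at least $2p$ and is $L$-Lipschitz under shifts. Gaussian concentration \cite{bogachev} gives $\PP(\Psi<p)\le\exp(-p^2/L^2)$.
\end{proof}

We shall apply this lemma to a multiple $Y$ of a trajectory $X_k$, through the functionals
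\begin{equation}\label{eq:margins}
G^-_{t}(Y)=\eps|Y(0)|-\sup_{s\ge t}|Y(s)|,\qquad G^+_{t}(Y)=|Y(t)|-\eps|Y(0)| .
\end{equation}
If $G_t^->0$, the learning time is at most $t$. If $G_t^+>0$, it exceeds $t$.

\section{Frequency order and frequency mixing}\label{sec:char}
\subsection{A necessary and sufficient condition}
List $\Lambda$ as $k_1,k_2,\ldots$ in order of nondecreasing length, and assume $\ell_*=\min_{i\le N}\ell_{k_i}>0$. Write $T_i=T_\eps(k_i;f_0)$. For $\gamma>1$, we measure the proportion of pairs inverted by a factor $\gamma$ through
\[
I_N(\eps,\gamma)=N^{-2}\,\#\{(i,i'):i<i'\le N,\ T_i>\lceil\gamma T_{i'}\rceil\}.
\]
We compare this random quantity with the deterministic defect
\begin{equation}\label{eq:defect}
\Delta_N=\sup_{t}\ \min_{0\le r_1\le\cdots\le r_N\le1}\ \frac1N\sum_{i=1}^N\Bigl[\rho_{k_i}(2t)-\rho_{k_i}(t)^2+\bigl(\rho_{k_i}(t)-r_i\bigr)^2\Bigr].
\end{equation}
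With $u_i=\ell_{k_i}^{-1/2}P_V\chi_{k_i}$, the bracket equals $\norm{(E_t-r_i)u_i}^2$. Thus $\Delta_N$ measures the distance between training and a monotone Fourier multiplier.

\begin{theorem}\label{thm:char}
Let $0<\eps<1$. The following statements hold for every linear class.
\begin{enumerate}
\item[(a)] For each $\gamma>1$, we have $\EE I_N(\eps,\gamma)\le C\Delta_N^{1/4}$, where $C$ depends only on $\eps$ and $\gamma$.
\item[(b)] For each $\delta\in(0,1)$, there are $\gamma=\gamma(\delta)>1$ and $c=c(\delta,\eps)>0$ with the following property. If $\Delta_N\ge\delta$, $N\ge1/c$ and $N^{-1}\sum_{i\le N}\eta\bar\lambda_{k_i}\le c$, then
\[
\PP\bigl(I_N(\eps,\gamma)\ge c\bigr)\ge1-2\exp\bigl(-c\sqrt{N\ell_*}\bigr).
\]
\item[(c)] Let $N\to\infty$. The class and the step may depend on $N$, provided that $N\ell_*\to\infty$ and $N^{-1}\sum_{i\le N}\eta\bar\lambda_{k_i}\to0$. Then
\begin{equation}\label{eq:FP}
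I_N(\eps,\gamma)\to0\ \text{ in probability for every }\gamma>1
\end{equation}
if and only if $\Delta_N\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $Y_i(s)=W(E_su_i)$, which is a multiple of $X_{k_i}(s)$.

(a) We first show that for every $t$ there is $m(t)\in\{0,\ldots,N\}$ with
\begin{equation}\label{eq:one-time}
\sum_{i\le m(t)}\PP(T_i>\lceil\gamma t\rceil)+\sum_{m(t)<i\le N}\PP(T_i\le t)\le CN\Delta_N^{1/2}.
\end{equation}
We take $m(0)=0$. For $t\ge1$, let $(r_i)$ attain the minimum in \eqref{eq:defect}. Set $\eps_1=\eps^{1/\sqrt\gamma}>\eps$ and $m(t)=\#\{i:r_i\le\eps_1\}$. Let $v_i=(E_t-r_i)u_i$ and $b_i=\norm{v_i}$. Let $Z_i$ be the variable of Lemma~\ref{lem:max} for $v_i$ and $H=I$.

If $i>m(t)$, then $|Y_i(t)|\ge\eps_1|Y_i(0)|-Z_i$. Now let $i\le m(t)$ and $s\ge\gamma t$. By convexity, the divided difference $(x^{s/t}-r_i^{s/t})/(x-r_i)$ is nondecreasing in $x\in[0,1]$, with values in $[0,(1-\eps_1)^{-1}]$. Its values at $x=(1-\eta\lambda_j)^t$ are the multipliers that turn $v_i$ into $(E_s-r_i^{s/t})u_i$. Lemma~\ref{lem:max} gives
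\[
\sup_{s\ge\gamma t}|Y_i(s)|\le\eps^{\sqrt\gamma}|Y_i(0)|+\frac{Z_i}{1-\eps_1}.
\]
Hence each event in \eqref{eq:one-time} implies $Z_i\ge\kappa|Y_i(0)|$, where $\kappa=\kappa(\eps,\gamma)>0$. This has probability zero if $b_i=0$, and otherwise probability at most
\[
\PP(|Y_i(0)|^2\le b_i)+\PP(Z_i^2\ge\kappa^2b_i)\le(1+4\kappa^{-2})b_i .
\]
Since $\sum_ib_i\le N\Delta_N^{1/2}$, this proves \eqref{eq:one-time}.

Fix $1\le m<N$, and let $t\ge1$ be the first time with $m(t)\ge m$. An inverted pair with $i\le m<i'$ must have $T_i>\lceil\gamma t\rceil$ or $T_{i'}\le t-1$. By \eqref{eq:one-time} at $t$ and $t-1$, the expected number of such pairs is at most $CN^2\Delta_N^{1/2}$. If no such $t$ exists, letting $t\to\infty$ in \eqref{eq:one-time} gives $N-m\le CN\Delta_N^{1/2}$, so the same bound holds. Divide $\{1,\ldots,N\}$ into at most $L$ consecutive blocks of size at most $\lceil N/L\rceil$. At most $N^2/L$ pairs lie within blocks. Therefore $\EE I_N\le L^{-1}+CL\Delta_N^{1/2}$, and optimizing $L$ proves (a).

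(b) Choose $t\ge1$ for which the minimum in \eqref{eq:defect} exceeds $\delta/2$. Draw $\iota$ uniformly from $\{1,\ldots,N\}$, draw $J$ from $\varpi(k_\iota)$, and put $R=(1-\eta\lambda_J)^t$. Then $\EE(R-r_\iota)^2>\delta/2$ for every nondecreasing sequence $(r_i)$ in $[0,1]$. Let $L=\lceil2/\sqrt\delta\rceil$ and $p=\delta/(12L)$, and assume $N\ge1/p$. We claim that some $l\in\{1,\ldots,L\}$ and some $m$ satisfy
\begin{equation}\label{eq:quadrants}
\PP\Bigl(\iota\le m,\ R\ge\frac lL\Bigr)\ge p,\qquad \PP\Bigl(\iota>m,\ R\le\frac{l-1}L\Bigr)\ge p .
\end{equation}
Suppose not. Let $m_l$ be the largest $m\in\{0,\ldots,N\}$ for which the first inequality fails. Then $\PP(\iota>m_l,\ R\le(l-1)/L)\le p+1/N\le2p$. Set $r_i=L^{-1}\#\{l:i>m_l\}$. Outside an event of probability $3Lp$, we have $\lfloor LR\rfloor\le Lr_\iota\le\lceil LR\rceil$. Thus $\EE(R-r_\iota)^2\le L^{-2}+3Lp\le\delta/2$, a contradiction.

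Put $\theta_-=(l-\frac23)/L$ and $\theta_+=(l-\frac13)/L$. Choose $\gamma>1$, depending only on $L$, with $\theta_+^{\gamma^4}\ge\theta_-$. Define $\tau$ by $\theta_-^\tau=\eps^\gamma$, and set $t_-=\lceil\tau t\rceil$ and $t_+=\lceil\gamma t_-\rceil$. By \eqref{eq:quadrants},
\[
\frac pL\le\EE(1-R)\le\frac tN\sum_{i\le N}\eta\bar\lambda_{k_i}\le ct .
\]
If $c$ is small, $t$ is therefore so large that $t_+\le\gamma^2\tau t$. Let $Q_-$ and $Q_+$ project onto the $q_j$ with $(1-\eta\lambda_j)^t\le\theta_-$ and $(1-\eta\lambda_j)^t\ge\theta_+$, respectively. Then
\begin{equation}\label{eq:fast-slow}
0\le E_sQ_-\le\eps^\gamma Q_-\quad(s\ge t_-),\qquad E_{t_+}Q_+\ge\eps^{1/\gamma}Q_+ .
\end{equation}

By \eqref{eq:quadrants}, at least $pN/2$ indices $i>m$ have $\norm{Q_-u_i}^2\ge p/2$, and at least $pN/2$ indices $i\le m$ have $\norm{Q_+u_i}^2\ge p/2$. For these two groups, use the shifts $aQ_\mp u_i/\norm{Q_\mp u_i}^2$, whose norms are at most $a\sqrt{2/p}$. Each shift adds $a$ to $Y_i(0)$. By Lemma~\ref{lem:max}, the unshifted trajectory satisfies $\sup_s|Y_i(s)|\le3$ with probability at least $1/2$. On this event, \eqref{eq:fast-slow} shows that the shifted trajectories in the two groups satisfy, respectively,
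\[
G^-_{t_-}\ge a(\eps-\eps^\gamma)-6,\qquad G^+_{t_+}\ge a(\eps^{1/\gamma}-\eps)-6 .
\]
Fix $a$ so that both bounds are at least $1$. Bessel's inequality gives the hypothesis of Lemma~\ref{lem:avg} with $\ell=\ell_*$. Hence Lemma~\ref{lem:shift} applies to each group, with Lipschitz constant $C(N\ell_*)^{-1/4}$. With the stated probability, a fixed positive proportion of the $N$ indices has $i'>m$ and $T_{i'}\le t_-$, and a fixed positive proportion has $i\le m$ and $T_i>t_+$. All the resulting pairs are inverted.

(c) This follows from (a) and (b).
\end{proof}

The side conditions in (c) hold automatically for a fixed complete class, since $\ell_k=1$ and compactness gives $\bar\lambda_k\to0$. The criterion does not involve $\eps$, so the principle holds at all thresholds or at none.

The two parts of \eqref{eq:defect} have different meanings. The term $(\rho_{k_i}(t)-r_i)^2$ asks that separate single-frequency runs be ordered. The remaining term asks that frequency mixing be negligible. Indeed, for a complete class,
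\[
\rho_k(2t)-\rho_k(t)^2=\sum_{k'\ne k}|\ip{E_t\chi_k}{\chi_{k'}}|^2
\]
is the sum of the squares of the cross terms in \cite[Theorem~4.4]{wanggu}.

\subsection{Example: ReLU features}
The next result shows that ordered separate runs are not sufficient.

\begin{corollary}\label{cor:relu}
Let $d=1$ and $\phi(x,b)=\max\{x-b,0\}$ in \eqref{eq:features}, where $b$ has a smooth positive density $\omega$ on $[-1,1]$. Then $T_\eps(k;\chi_k)\sim Ck^4$ as $|k|\to\infty$. However, \eqref{eq:FP} holds if and only if $\omega$ is constant.
\end{corollary}

\begin{proof}
The class is complete, since $(\Phi^*v)''=v$. For $a\in C_c^\infty(\Omega)$, repeated integration by parts in $\Phi^*$ and $\Phi$ gives
\[
\cS(a\ee^{\ii kx})=k^{-4}\omega a\ee^{\ii kx}+O(|k|^{-5}).
\]
Thus the self-adjoint operators $k^4\ee^{-\ii kx}\cS\ee^{\ii kx}$ converge on a dense subspace to multiplication by $\omega$. They therefore converge in the strong resolvent sense \cite[Theorem~VIII.25]{reedsimon}. Consequently, the law of $k^4\lambda_J$ under $\varpi(k)$ converges weakly to the law of $\omega(x)$ with $x$ uniform on $\Omega$. Hence $\rho_k(t)\to\frac12\int\ee^{-\tau\omega}\,\dd x$ whenever $\eta t/k^4\to\tau$, which gives the first claim.

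Suppose that $\omega$ is not constant, and take $t=\lceil k_N^4/\eta\rceil$. For $N/2\le i\le N$, the quantity $\rho_{k_i}(2t)-\rho_{k_i}(t)^2$ differs by $o(1)$ from the variance of $\exp(-\omega(x)k_N^4/k_i^4)$. This variance is bounded below, so $\liminf\Delta_N>0$.

If $\omega$ is constant, take $r_i=\exp(-t\eta\omega/(1+k_i^4))$. Since $\sup_t|\ee^{-ta}-\ee^{-tb}|\le|\log(a/b)|$, we obtain $\sup_t\norm{(E_t-r_i)\chi_{k_i}}\to0$ as $i\to\infty$. Hence $\Delta_N\to0$.
\end{proof}

\section{Spectral accuracy and reversal of frequency order}\label{sec:imp}
\subsection{An impossibility theorem}
We now allow targets of any power-law smoothness. We consider classes for which there are $c_0>0$ and an integer $B\ge2$ such that:
\begin{enumerate}
\item[(S1)] $\norm{(I-P_m)q}\le c_0^{-1}\exp(-c_0m^{1/d})\norm q$ for all $m\le n$ and all polynomials $q$ of degree at most $c_0m^{1/d}$;
\item[(S2)] $\lambda_{Bm}\le\lambda_m/2$ whenever $Bm\le n$.
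\end{enumerate}
Condition (S1) expresses spectral accuracy. It implies that $P_m$ approximates each function analytic near $\overline\Omega$ with error $O(\exp(-cm^{1/d}))$. Condition (S2) excludes cases such as an orthonormal basis, in which all directions are learned simultaneously.

\begin{theorem}\label{thm:imp}
Assume (S1) and (S2). Let $\alpha\ge0$ and $0<\eps<1$, and let $M\ge2$ be an integer. There is $c>0$, depending only on $\Lambda,c_0,B,\alpha,\eps,M$, with the following property. For every $K$ with $1/c\le K\le cn^{1/d}$, there is a time $t$ such that, with probability at least $1-2\exp(-cK^{d/2})$,
\begin{align}
\#\{k\in\Lambda:MK\le|k|\le2MK,\ T_\eps(k;f_\alpha)\le t\}&\ge cK^d,\label{eq:early}\\
\#\{k\in\Lambda:K/2\le|k|\le K,\ T_\eps(k;f_\alpha)>Mt\}&\ge cK^d.\label{eq:late}
\end{align}
If $n=\infty$, then almost surely this holds for all sufficiently large integers $K$.
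\end{theorem}

\begin{proof}
Denote the frequency bands in \eqref{eq:early} and \eqref{eq:late} by $\Lambda_{\rm hi}$ and $\Lambda_{\rm lo}$.

\emph{Step 1: size of the residual.}
Let $c_1=c_0/(\ee^2\sqrt d)$. For $|k|\le c_1m^{1/d}$, the Taylor polynomial of $\chi_k$ of degree $\lfloor c_0m^{1/d}\rfloor$ has error at most $\exp(-c_0m^{1/d})$. Thus (S1) gives
\begin{equation}\label{eq:lowmodes}
\norm{(I-P_m)\chi_k}\le C\exp(-c_0m^{1/d}),\qquad|k|\le c_1m^{1/d}.
\end{equation}
There are $O(m)$ such modes, and on the others $A$ has norm $O(m^{-\alpha/d})$. Hence
\begin{equation}\label{eq:jackson}
\norm{(I-P_m)A}\le C(1+m)^{-\alpha/d},\qquad0\le m\le n .
\end{equation}
Let $m_i=\lfloor m/B^i\rfloor$. By (S2), $\lambda_{m_i}\ge2^i\lambda_m$ as long as $m_i\ge1$. Splitting the spectrum at these indices gives, whenever $\eta\lambda_mt\ge1$,
\begin{equation}\label{eq:residual}
\norm{E_tA}\le\norm{(I-P_m)A}+\sum_{i\ge0}\ee^{-2^i}\norm{(I-P_{m_{i+1}})A}\le Cm^{-\alpha/d}.
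\end{equation}

\emph{Step 2: high frequencies are learned quickly near a corner.}
Let $\delta\in(0,1)$, to be fixed in Step 3, and put $\beta=\delta^2/(32M^2)$. Choose a smooth bump $a_1$ supported in $(1-\beta,1)$, with mean value $1$ over $(-1,1)$ and $0\le a_1\le C/\beta$. For $k\in\Lambda_{\rm hi}$, set
\[
w_k(x)=\chi_k(x)\prod_{j=1}^da_1(x_j).
\]
Then $\ip{w_k}{\chi_k}=1$. The norm $\norm{w_k}$ does not depend on $k$ and lies between $1$ and $C\delta^{-d}$. The Fourier coefficients of the bump decay rapidly, so $\norm{A^{-1}w_k}\le C_\delta K^\alpha$.

Up to a bounded factor, the $l$-th Chebyshev coefficient of $a_1(x_j)\ee^{\ii k_jx_j}$ is
\[
\int_{-\pi}^{\pi}a_1(\cos\theta)\,\ee^{\ii(k_j\cos\theta-l\theta)}\,\dd\theta .
\]
On the support of the integrand, $|k_j\sin\theta|\le2MK\sqrt{2\beta}=\delta K/2$. For $l>\delta K$, the derivative of the phase therefore has modulus at least $l/2$, and its higher derivatives are $O_\delta(l)$. Two integrations by parts bound the coefficient by $C_\delta l^{-2}$. Consequently, $w_k$ is within $O_\delta(1/K)$ of a polynomial of degree at most $d\delta K$. Set
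\[
m=\lceil(d\delta K/c_0)^d\rceil,\qquad L=\log(4\norm{w_k}/\eps),\qquad t=\lceil L/(\eta\lambda_m)\rceil .
\]
By (S1), $\norm{(I-P_m)w_k}\to0$ as $K\to\infty$, uniformly over $\Lambda_{\rm hi}$. Thus, for large $K$,
\begin{equation}\label{eq:hi}
|\ip{E_0w_k}{\chi_k}|\ge\frac34,\qquad\sup_{s\ge t}|\ip{E_sw_k}{\chi_k}|\le\norm{E_tw_k}\le\frac\eps2,\qquad k\in\Lambda_{\rm hi}.
\end{equation}

\emph{Step 3: many low frequencies are slow.}
Let $i$ be the least integer with $2^i\ge8ML/(1-\eps)$, and set $m'=B^im$. Since $t\le2L/(\eta\lambda_m)$, condition (S2) gives $Mt\eta\lambda_{m'}\le(1-\eps)/4$. For large $K$,
\[
m'\le C\bigl(\log(2/\delta)\bigr)^{\log_2B}\delta^dK^d,
\]
with $C$ independent of $\delta$. Fix $\delta$ so that $m'\le\frac{1-\eps}{16}\#\Lambda_{\rm lo}$. For small $c$, the restriction $1/c\le K\le cn^{1/d}$ ensures $m'\le n$. By \eqref{eq:lowmodes}, it also ensures $\ell_k\ge1-(1-\eps)/8$ on $\Lambda_{\rm lo}$.

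Since $\sum_k\norm{P_{m'}\chi_k}^2=m'$, at least half of the $k\in\Lambda_{\rm lo}$ have $\norm{P_{m'}\chi_k}^2\le(1-\eps)/8$. Call this set $\Lambda_{\rm lo}'$. Then
\begin{equation}\label{eq:lo}
\ip{E_{Mt}\chi_k}{\chi_k}\ge\ell_k-\norm{P_{m'}\chi_k}^2-Mt\eta\lambda_{m'}\ge\frac{1+\eps}2,\qquad k\in\Lambda_{\rm lo}' .
\end{equation}

\emph{Step 4: the random target.}
Put $Y_k=K^\alpha X_k$. By \eqref{eq:jackson} and \eqref{eq:residual}, the operators $H_0=K^\alpha A(I-P_V)$ and $H_1=K^\alpha AE_t$ have norms bounded independently of $K$. We have
\[
Y_k(0)=K^\alpha(1+|k|)^{-\alpha}W(\chi_k)-W(H_0\chi_k),\qquad Y_k(t+s)=W(H_1E_s\chi_k).
\]
On both bands, Lemma~\ref{lem:max} shows that $|Y_k(0)|+\sup_{s\ge t}|Y_k(s)|\le C$ with probability at least $1/2$. By Bessel's inequality and Lemma~\ref{lem:avg}, the families $G_t^-(Y_k)$, $k\in\Lambda_{\rm hi}$, and $G_{Mt}^+(Y_k)$, $k\in\Lambda_{\rm lo}'$, satisfy the Lipschitz condition of Lemma~\ref{lem:shift} with constant $CK^{-d/4}$.

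For the first family, shift the noise by $aK^{-\alpha}A^{-1}w_k$. For the second, shift it by $aK^{-\alpha}A^{-1}\chi_k$. These shifts have norm at most $Ca$. They add $a\ip{E_sw_k}{\chi_k}$ and $a\ip{E_s\chi_k}{\chi_k}$, respectively, to $Y_k(s)$. By \eqref{eq:hi} and \eqref{eq:lo}, the shifted functionals are at least $a\eps/4-C$ and $a(1-\eps)/2-C$, each with probability at least $1/2$. For a large fixed $a$, Lemma~\ref{lem:shift} gives \eqref{eq:early} and \eqref{eq:late}. The last assertion follows from the Borel--Cantelli lemma.
\end{proof}

The proof creates inversions by enlarging the target in a suitable direction. It does not rely on an accidentally small denominator in the relative error. A high-frequency coefficient is learned early when the part of the target that produces it lies near a corner of $\Omega$.

\subsection{Examples: Legendre, Gaussian-kernel and tanh classes}
For $d=1$, the standard Legendre polynomials of degree less than $n$ have $\lambda_j=2/(2j-1)$, and $P_m$ projects onto the polynomials of degree less than $m$. Hence (S1) and (S2) hold with $c_0=1/2$ and $B=2$, uniformly in $n$.

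\begin{proposition}\label{prop:examples}
Suppose that $\mu$ has a density bounded below by a positive constant near $\theta=0$. The class \eqref{eq:features} is complete and satisfies (S1) and (S2) in each of the following cases:
\begin{enumerate}
\item[(a)] $\phi=\tanh(w\cdot x+b)$ and $\theta=(w,b)$, with $w$ bounded;
\item[(b)] $\phi=\ee^{\ii w\cdot x}$ and $\theta=w$, with $w$ bounded or Gaussian. The Gaussian law gives the Gaussian kernel.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Theta(N)=N$ in (a) and $\Theta(N)=N\log(N+1)$ in (b). Every $h_{\bc}$ is within $C\ee^{-c\Theta(N)}\norm{\bc}$ of a polynomial of degree at most $N$. In (a), this holds because the features are uniformly bounded and holomorphic in a fixed neighborhood of $\overline\Omega$. In (b), it follows from Taylor's formula and $\EE|w|^{2N}\le(CN)^N$. Therefore
\begin{equation}\label{eq:eig-upper}
\lambda_m\le C\exp(-c\,\Theta(m^{1/d})).
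\end{equation}
Conversely, we claim that for each polynomial $q$ of degree at most $N$, where $N\ge1$, there is $\bc$ with
\begin{equation}\label{eq:poly-cost}
\norm{h_{\bc}-q}\le\ee^{-N}\norm q,\qquad\norm{\bc}\le\ee^{C\Theta(N)}\norm q .
\end{equation}

The function $\phi(x,\cdot)$ is holomorphic and bounded on a polydisc of some radius $r$, uniformly in $x\in\Omega$. On a small real cube $|\theta|_\infty\le\tau$, its Taylor remainder after degree $L$ is $O((\tau/r)^L)$. The coefficient of $\theta^\nu$ in a polynomial of degree at most $L$ is bounded by $C_1^L\tau^{-|\nu|}$ times its root mean square on this cube, with $C_1$ depending only on $d$. Fix $\tau$ so small that $C_1\tau/r\le\ee^{-1}$ and the density of $\mu$ is bounded below on the cube. The coefficient functional is then represented by a function $\bc_\nu\in L^2(\mu)$, supported in the cube, with norm at most $CC_1^L\tau^{-|\nu|}$. For $L\ge|\nu|$, the function $h_{\bc_\nu}$ is within $C\tau^{-|\nu|}\ee^{-L}$ of the Taylor coefficient of $\phi(x,\cdot)$ at $\theta^\nu$.

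For $|\beta|\le N$, some Taylor coefficient of order at most $N+1$ equals $a_\beta x^\beta$ with $|a_\beta|\ge\ee^{-C\Theta(N)}$. In (b), use $w^\beta$, for which $|a_\beta|=1/\beta!$. In (a), use whichever of $w^\beta$ and $w^\beta b$ has odd degree $l$; the $l$-th Taylor coefficient of $\tanh$ has modulus at least $(2/\pi)^{l+1}$. The monomial coefficients of $q$ have absolute sum at most $C^N\norm q$. Taking $L$ to be a large multiple of $\Theta(N)$ proves \eqref{eq:poly-cost}, and hence completeness.

By \eqref{eq:poly-cost}, $\norm{(I-P_m)q}\le(\ee^{-N}+\lambda_m^{1/2}\ee^{C\Theta(N)})\norm q$. With \eqref{eq:eig-upper} and $N=\lceil c_0m^{1/d}\rceil$, this gives (S1) for small $c_0$. Pairing $h_{\bc}$ with $q$ in \eqref{eq:poly-cost} gives $\norm{\Phi^*q}\ge\frac12\ee^{-C\Theta(N)}\norm q$. The min--max principle yields $\lambda_m\ge\exp(-C\Theta(m^{1/d}))$. Together with \eqref{eq:eig-upper}, this gives (S2) for large $B$.
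\end{proof}

\section{Local learning times for analytic classes}\label{sec:local}
The proof of Theorem~\ref{thm:imp} suggests that a frequency has different learning times at different positions. We now compute these times. We test the error against the Gaussian packets
\begin{equation}\label{eq:packet}
\psi_{x,k}(z)=\exp\Bigl(\ii k\cdot(z-x)-\frac{|k|}2(z-x)\cdot(z-x)\Bigr),\qquad x\in\Omega,\ k\in\R^d,
\end{equation}
where the dot product is bilinear on $\C^d$. In this section, $\Omega$ may be any bounded Lipschitz domain.

Let $D\subset\C^d$ be a convex open set that contains $\overline\Omega$, is invariant under conjugation, and has bounded imaginary part. We call a class \emph{analytic of type $D$} if:
\begin{enumerate}
\item[(A1)] each $h_{\bc}$ extends holomorphically to $D$, and $\sup_E|h_{\bc}|\le C_E\norm{\bc}$ for every compact $E\subset D$;
\item[(A2)] for every $\sigma>0$ there is $C_\sigma$ such that, for each $N\ge1$ and each holomorphic $g$ with $\norm g_{L^2(D)}\le1$, some $\bc$ satisfies $\norm{\bc}\le C_\sigma\ee^{\sigma N}$ and $\norm{h_{\bc}-g}\le C_\sigma\ee^{-N}$.
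\end{enumerate}
These conditions say that $D$ is the exact domain of analyticity of the class. We verify them for tanh features in Section~\ref{sec:tanh}.

\subsection{The extremal function and the frequency norm}
Write $z=x+\ii y$, and abbreviate plurisubharmonic by psh. We use standard properties of psh functions from \cite{klimek}. The relative extremal function of $\Omega$ in $D$ is
\[
u=\sup_{v\in\mathcal U}v,\qquad\mathcal U=\{v\text{ psh on }D:\ v\le1\text{ on }D,\ v\le0\text{ on }\Omega\}.
\]
The first lemma collects classical facts in the form we need.

\begin{lemma}\label{lem:extremal}
\begin{enumerate}
\item[(a)] The function $u$ is continuous, belongs to $\mathcal U$, vanishes on $\overline\Omega$, and satisfies $u(\bar z)=u(z)$. Moreover, $u\ge c|y|$ on $D$, and $u\le C|y|$ near each point of $\Omega$.
\item[(b)] Assume (A1). If $\norm{h_{\bc}}\le1$ and $\norm{\bc}\le\ee^N$, then $|h_{\bc}|\le\exp(N(u+o(1)))$ as $N\to\infty$. The error is uniform on compact subsets of $D$ and depends on the class only through the constants $C_E$.
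\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each point of $\overline\Omega$ lies in a small closed parallelepiped whose interior is contained in $\Omega$. Use real affine coordinates in which it is $[-1,1]^d$, and let $g_0(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$. The two-constants theorem, applied in one variable at a time, gives
\begin{equation}\label{eq:barrier}
v(z)\le\sum_{j=1}^dg_0(z_j)\qquad\text{if }v\in\mathcal U\text{ and }\max_jg_0(z_j)<1 .
\end{equation}
Thus the upper regularization of $u$ vanishes on $\overline\Omega$ and belongs to $\mathcal U$, so it equals $u$. Centering the parallelepiped at an interior point gives $u\le C|y|$ there. The family $\mathcal U$ is invariant under conjugation. It contains the convex functions $|y|/\sup_D|y|$ and $1-\operatorname{dist}(z,\partial D)/\operatorname{dist}(\Omega,\partial D)$. This gives the lower bound and shows that $u\to1$ uniformly at $\partial D$.

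Continuity follows by Walsh's translation argument \cite{walsh}. Given $\kappa>0$ and a sufficiently small $a\in\C^d$, the function $u(\cdot+a)-\kappa$ is at most $u$ on $\Omega$, and also within distance $2|a|$ of $\partial D$ wherever it is defined. Its maximum with $u$ therefore extends to a member of $\mathcal U$. Hence $u(\cdot+a)\le u+\kappa$.

(b) Take any sequence $h_N$ of such functions, and define the psh functions
\[
v_N(z)=\frac1{2N}\log\int_{a\in\R^d,\ |a|<1/N}|h_N(z+a)|^2\,\dd a .
\]
We have $v_N\le1+o(1)$ on compact subsets of $D$, and eventually $v_N\le0$ on compact subsets of $\Omega$. The proof of \eqref{eq:barrier} gives $v_N\le C|y|+o(1)$ near each point of $\Omega$. Hence the regularized upper limit of $v_N$ is at most $u$. By Hartogs' lemma and the continuity of $u$, we have $v_N\le u+o(1)$ on compact sets. The mean value inequality on balls of radius $1/N$ gives the claim.
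\end{proof}

The key point is that $u$ is asymptotically a norm in $y$, with a relative error that is uniform as $y\to0$.

\begin{lemma}\label{lem:norm}
For each $x_0\in\Omega$, there is a norm $\nu_{x_0}$ on $\R^d$ such that
\begin{equation}\label{eq:cone}
\frac{u(x+\ii y)}{\nu_{x_0}(y)}\to1\qquad\text{as }x+\ii y\to x_0,\ y\ne0 .
\end{equation}
In particular, $\nu_x$ depends continuously on $x$.
\end{lemma}

\begin{proof}
Let $\mathbb B$ be the closed unit ball of $\C^d$. We consider functions that are continuous on $\mathbb B$ and psh in its interior. Call such a function $w$ \emph{admissible} if it vanishes at real points and dominates every such function that it dominates on $\partial\mathbb B\cup(\mathbb B\cap\R^d)$.

If $x_1\in\Omega$ and $L$ is a sufficiently small invertible real matrix, then every positive multiple of $u(x_1+Lz)$ is admissible. Indeed, the maximum of $u$ and a competitor can be glued to $u$ to give a member of $\mathcal U$. Every norm $\nu(y)$ is also admissible, since it is harmonic on each half-disc $\{x+\zeta y:\operatorname{Im}\zeta>0\}\cap\mathbb B$.

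Let $v,w$ be admissible, with $v\ge c|y|$, and let $0<\kappa<c/8$. We claim that
\begin{equation}\label{eq:harnack}
v\le w+\kappa\ \text{ on }\mathbb B\qquad\Longrightarrow\qquad(1-8\kappa/c)\,v\le w\ \text{ on }\tfrac12\mathbb B .
\end{equation}
Fix a real $x_1\in\frac12\mathbb B$. The function $q=|y|^2-|x-x_1|^2$ is pluriharmonic. It satisfies $q\le0$ at real points and $q=2|y|^2-|z-x_1|^2\le2|y|-\frac14$ on $\partial\mathbb B$. Hence $(1-8\kappa/c)v+4\kappa q\le w$ on these two sets, and so on $\mathbb B$. Since $q(x_1+\ii y)\ge0$, this proves \eqref{eq:harnack}.

Fix a small $r_0$. Apply \eqref{eq:harnack} in both directions to $u(x_0+r_0z)$ and $u(x_0+a+r_0Lz)$, where $a$ and $L$ are real. Since $u$ is continuous, we obtain
\begin{equation}\label{eq:affine}
u(x_0+a+\ii Ly)=(1+o(1))\,u(x_0+\ii y)\qquad\text{as }(a,L)\to(0,I),
\end{equation}
uniformly for $|y|\le r_0/2$.

Let $u_r(z)=u(x_0+rz)/r$. On any bounded set, $c|y|\le u_r\le C|y|$ for small $r$. By \eqref{eq:affine}, $u_r(x+\ii y)-u_r(\ii y)\to0$ locally uniformly as $r\to0$. The functions $y\mapsto u_r(\ii y)$ are equicontinuous at each $y\ne0$ by \eqref{eq:affine}, and at $y=0$ by the upper bound. Hence a subsequence of $u_r$ converges locally uniformly to a function $g(y)$. It is psh and independent of $x$, so it is convex. It is also even and satisfies $c|y|\le g\le C|y|$. Therefore $g(sy)/s$ increases, locally uniformly as $s\to\infty$, to a norm $\nu(y)$.

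Each $g(s\,\cdot)/s$ is again a subsequential limit of $u_r$. By a diagonal argument, $u_r\to\nu$ uniformly on $\mathbb B$ along some sequence $r\to0$. Applying \eqref{eq:harnack} in both directions gives $u_r/\nu\to1$ uniformly on $\frac12\mathbb B\setminus\R^d$ along this sequence. Since $\nu$ is homogeneous, this is \eqref{eq:cone} with $\nu_{x_0}=\nu$.
\end{proof}

We define the frequency norm as the dual norm
\begin{equation}\label{eq:F}
F(x,k)=\max_{y\ne0}\frac{k\cdot y}{\nu_x(y)},\qquad\nu_x(y)=\lim_{r\downarrow0}\frac{u(x+\ii ry)}r .
\end{equation}
It is continuous on $\Omega\times\R^d$ and depends only on $\Omega$ and $D$.

\subsection{The local frequency principle}
The next proposition identifies $\ee^{F(x,k)}$ as the coefficient size needed to produce a packet.

\begin{proposition}\label{prop:packets}
Let the class be analytic of type $D$, let $\Omega'\subset\Omega$ be compact, and let $0<\delta<1$. There is $\kappa>0$ such that, for all $x\in\Omega'$ and $|k|\ge1/\kappa$:
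\begin{enumerate}
\item[(a)] if $\norm{h_{\bc}}\le1$ and $\norm{\bc}\le\ee^{(1-\delta)F(x,k)}$, then $|\ip{h_{\bc}}{\psi_{x,k}}|\le\ee^{-\kappa|k|}$;
\item[(b)] some $\bc$ satisfies $\norm{\bc}\le\ee^{(1+\delta)F(x,k)}$ and $\norm{h_{\bc}-\psi_{x,k}}\le\ee^{-\kappa|k|}$.
\end{enumerate}
Part (a) uses only (A1). Part (b) uses only (A2), for finitely many $\sigma$ and for $N\le C|k|$. The class affects $\kappa$ only through the constants in these conditions.
\end{proposition}

\begin{proof}
Denote the center of the packet by $x_1$, and write $k=N\xi$ with $|\xi|=1$. By compactness, it suffices to treat $(x_1,\xi)$ in a small neighborhood of a given $(x_0,\xi_0)$. Put $F_0=F(x_0,\xi_0)$. From \eqref{eq:packet},
\begin{equation}\label{eq:modulus}
\frac1N\log|\psi_{x_1,\pm k}(z)|=\mp\,\xi\cdot y+|y|^2-\frac12|z-x_1|^2 .
\end{equation}

(a) Let $s=(1-\delta/2)F_0$, so that $\norm{\bc}\le\ee^{sN}$. Since $s<F_0$, there is a unit vector $y_0$ with $\xi_0\cdot y_0+s\nu_{x_0}(y_0)<0$. By Lemma~\ref{lem:norm}, there is a ball $U$ about $x_0$ in which
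\[
su(z)+\xi\cdot y+|y|^2\le0\qquad\text{whenever }y\text{ is a nonnegative multiple of }y_0 .
\]
At these points, Lemma~\ref{lem:extremal}(b) and \eqref{eq:modulus} give
\[
|h_{\bc}\,\psi_{x_1,-k}|\le\exp\bigl(-N|z-x_1|^2/2+o(N)\bigr).
\]
Now $\ip{h_{\bc}}{\psi_{x_1,k}}=\int_\Omega h_{\bc}\psi_{x_1,-k}\,\dd x$. Choose a small real ball about $x_0$ and a small smooth function $\zeta\ge0$, compactly supported in it, with $\zeta(x_0)>0$. By Cauchy's theorem on lines parallel to $y_0$, we may move the integral over this ball to the contour $z=x+\ii\zeta(x)y_0$ in $U$. The contour stays a fixed distance from $x_1$, so this integral is exponentially small. Outside the ball, use the Cauchy--Schwarz inequality and $\norm{h_{\bc}}\le1$.

(b) Let $s=(1+\delta/2)F_0$ and $\psi=\psi_{x_1,k}$. Since $s>F_0$, Lemma~\ref{lem:norm} gives a ball of some radius $r$ about $x_0$ in which $su\ge|\xi\cdot y|+|y|^2$. By \eqref{eq:modulus}, in this ball
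\begin{equation}\label{eq:peak}
|\psi|\,\ee^{-sNu}\le\ee^{-N|z-x_1|^2/2}.
\end{equation}
Let $\zeta$ be a smooth cutoff supported in the ball and equal to $1$ for $|z-x_0|\le r/2$. Assume $|x_1-x_0|\le r/4$, and put $\beta=r^2/64$. Then $|\psi\,\bar\partial\zeta|\le C\ee^{sNu-2\beta N}$.

We use H\"ormander's theorem \cite[Theorem~4.4.2]{hormander}. On a pseudoconvex open set with a psh weight $\varphi$, every $\bar\partial$-closed $(0,1)$-form $\omega$ of finite weighted norm equals $\bar\partial v$ for some $v$ with
\[
\int|v|^2\ee^{-\varphi}(1+|z|^2)^{-2}\le\int|\omega|^2\ee^{-\varphi}.
\]
Apply this on $D$ with $\varphi=2sNu$ and $\omega=\ee^{z\cdot z}\psi\,\bar\partial\zeta$, and multiply the solution by $\ee^{-z\cdot z}$. Since $|\ee^{-z\cdot z}|\le C(1+|z|^2)^{-1}$ on $D$, we obtain $v$ with
\[
\bar\partial v=\psi\,\bar\partial\zeta,\qquad\int_D|v|^2\ee^{-2sNu}\le C\ee^{-4\beta N}.
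\]
The function $g=\zeta\psi-v$ is holomorphic. By \eqref{eq:peak} and $u\le1$, it satisfies $\norm g_{L^2(D)}\le C\ee^{sN}$.

On the neighborhood $U=\{su<\beta\}$ of $\overline\Omega$, both $\norm v_{L^2(U)}$ and $\sup_U|\bar\partial v|$ are at most $C\ee^{-\beta N}$. The Bochner--Martinelli formula, applied to $v$ times a fixed cutoff, gives $\sup_\Omega|v|\le C\ee^{-\beta N}$. Also, $|(1-\zeta)\psi|\le\ee^{-\beta N}$ on $\Omega$. Hence $\norm{g-\psi}\le C\ee^{-\beta N}$.

Finally, apply (A2) to $g$ with $(s+1)N$ in place of $N$. This gives $\norm{h_{\bc}-g}\le C\ee^{-N}$ and $\norm{\bc}\le C\ee^{(s+\sigma(s+1))N}$. A sufficiently small $\sigma$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:local}
Let the class be analytic of type $D$, let $\Omega'\subset\Omega$ be compact, and let $0<\delta<1$. There is $\kappa>0$ such that, for every $f\in L^2(\Omega)$, every $x\in\Omega'$ and every $|k|\ge1/\kappa$,
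\begin{align}
|\ip{h^{(t)}}{\psi_{x,k}}|&\le\ee^{-\kappa|k|}\norm f&&\text{if }t\le\ee^{2(1-\delta)F(x,k)},\label{eq:before}\\
|\ip{f-h^{(t)}}{\psi_{x,k}}|&\le\ee^{-\kappa|k|}\norm f&&\text{if }t\ge\ee^{2(1+\delta)F(x,k)}.\label{eq:after}
\end{align}
\end{theorem}

\begin{proof}
Let $\norm f=1$. Then $\norm{h^{(t)}}\le1$ and
\[
\norm{\bc^{(t)}}^2=\sum_j\frac{(1-(1-\eta\lambda_j)^t)^2}{\lambda_j}|\ip f{q_j}|^2\le\eta t .
\]
Proposition~\ref{prop:packets}(a), with $\delta/2$ in place of $\delta$, gives \eqref{eq:before}. Next, take $\bc$ from Proposition~\ref{prop:packets}(b), again with $\delta/2$. Since $\lambda_j(1-\eta\lambda_j)^{2t}\le1/(\eta t)$,
\[
|\ip{f-h^{(t)}}{\psi_{x,k}}|\le\norm{(I-\eta\cS)^t\psi_{x,k}}\le\norm{\psi_{x,k}-h_{\bc}}+\frac{\norm{\bc}}{\sqrt{\eta t}} .
\]
As $F(x,k)\ge c|k|$ on $\Omega'$, this gives \eqref{eq:after} after decreasing $\kappa$.
\end{proof}

Define the local learning time $T_\eps(x,k;f)$ by \eqref{eq:T}, with $\ip{f-h^{(t)}}{\psi_{x,k}}$ in place of $X_k(t)$. Theorem~\ref{thm:local} gives
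\begin{equation}\label{eq:law}
\log T_\eps(x,k;f)=(2+o(1))F(x,k)\qquad\text{whenever}\quad|\ip f{\psi_{x,k}}|\ge\ee^{-o(|k|)}\norm f .
\end{equation}
Neither the threshold nor the other components of $f$ enter the leading term. In particular, for fixed $\gamma>1$ and large $|k|$, such a component at $(x,k)$ is learned before such a component at $(x,\gamma k)$.

On the box, consider the target $f_\alpha$ with $\alpha>d/2$, and fix $x$. The variance of $\ip{f_\alpha}{\psi_{x,k}}$ is at least $c|k|^{-2\alpha-d}$ for large $k\in\Lambda$. By the Borel--Cantelli lemma, the condition in \eqref{eq:law} holds almost surely along $\Lambda$. The tanh class below satisfies the hypotheses of both Theorem~\ref{thm:imp} and Theorem~\ref{thm:local}. The same training run thus obeys the local principle and violates the global one.

\subsection{Example: tanh features, finite width, and evolving bases}\label{sec:tanh}
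Let $\phi=\tanh(w\cdot x+b)$. Let $w$ be uniform on a convex body $\cW=-\cW$, and let $b$ be independent of $w$ with a continuous positive density on $\R$. Fix $\eta\le1/|\Omega|$, and set
\[
D=\R^d+\ii Y,\qquad Y=\{y:|w\cdot y|<\pi/2\text{ for all }w\in\cW\}.
\]

\begin{proposition}\label{prop:tanh}
The class \eqref{eq:features} is analytic of type $D$. Moreover, almost surely, for all large $n$, the conclusions of Proposition~\ref{prop:packets} and Theorem~\ref{thm:local} hold for the class of width $n$ in the range $1/\kappa\le|k|\le n^{1/(2d+4)}$, with $\kappa$ independent of $n$.
\end{proposition}

\begin{proof}
The function $\tanh$ is bounded on each strip $|\operatorname{Im}\zeta|\le r<\pi/2$. This gives (A1), uniformly in the width.

For (A2), let $\norm g_{L^2(D)}\le1$ and write $g(z)=\int\widehat g(\xi)\ee^{\ii\xi\cdot z}\,\dd\xi$. Plancherel's theorem gives
\[
\int|\widehat g(\xi)|^2\int_Y\ee^{-2\xi\cdot y}\,\dd y\,\dd\xi\le C .
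\]
For $m\ge1$, let $\widehat g_m$ be the restriction of $\widehat g$ to $m\cW\setminus(m-1)\cW$. On this set, $\sup_Y(-2\xi\cdot y)\ge\pi(m-1)$. Shrinking $Y$ by the factor $1/m$ toward a maximizing point shows that the inner integral is at least $cm^{-d}\ee^{\pi m}$. Hence $\norm{\widehat g_m}_{L^2}\le Cm^{d/2}\ee^{-\pi m/2}$, and in $L^2(\Omega)$
\begin{equation}\label{eq:shells}
g(x)=\sum_{m\le N}m^d\int_{\cW}\widehat g_m(mw)\,\ee^{\ii mw\cdot x}\,\dd w+O(\ee^{-N}).
\end{equation}

Let $G_m(s)=\ee^{\ii ms}(\sigma N/\pi)^{1/2}\int_{-R}^R\ee^{-\sigma N(s-v)^2}\,\dd v$. Apply the residue theorem to $G_m(\zeta)\coth(\zeta-s)$ on the strip $|\operatorname{Im}\zeta|\le\pi/2$. For real $s$, this gives
\[
G_m(s)=\int_\R a_m(b)\tanh(s+b)\,\dd b,\qquad a_m(b)=\frac{G_m(-b+\ii\pi/2)-G_m(-b-\ii\pi/2)}{2\pi\ii}.
\]
We have $|a_m(b)|\le\ee^{\pi m/2+3\sigma N}$, with an additional factor $\ee^{-\sigma N(|b|-R)^2}$ when $|b|\ge R$. If $R$ is large, depending on $\sigma$, then for $w\in\cW$ and $x\in\Omega$,
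\[
\Bigl|\ee^{\ii mw\cdot x}-\int_{-2R}^{2R}a_m(b)\tanh(w\cdot x+b)\,\dd b\Bigr|\le C\ee^{\pi m/2-2N}.
\]
Insert this into \eqref{eq:shells} and divide by the density of $\mu$. We obtain $\bc$, supported in $Q=\cW\times[-2R,2R]$, with $\norm{\bc}\le CN^C\ee^{3\sigma N}$ and $\norm{h_{\bc}-g}\le C\ee^{-N}$. Since $\sigma$ may be arbitrarily small, (A2) follows.

For finite width, it suffices to prove (A2) with uniform constants for $N\le n^{1/(2d+3)}$. Take $\sigma\le1/3$. By analyticity in $\theta=(w,b)$, each $\phi(x,\cdot)$ is within $C\ee^{-3N}$ on $Q$ of a polynomial of degree at most $CN$. For any polynomial $q$ of this degree, Markov's inequality on a convex body \cite{wilhelmsen} gives $\sup_Q|\nabla q|\le CN^2\sup_Q|q|$. Thus $|q|\ge\frac12\sup_Q|q|$ on the part of $Q$ lying in some ball of radius $cN^{-2}$ centered in $Q$.

Such a set has measure at least $cN^{-2d-2}$, and $nN^{-2d-2}\ge n^{1/(2d+3)}$. Use Chernoff's inequality, a union bound over a net of polynomially many balls, and the Borel--Cantelli lemma. Almost surely, for all large $n$, each such set contains at least $cnN^{-2d-2}$ sampled parameters. Therefore
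\[
\sup_Q|q|^2\le CN^{2d+2}\,\frac1n\sum_{\theta_s\in Q}|q(\theta_s)|^2 .
\]
By duality, there is $\bc'\in\C^n$, supported on these indices, such that $\norm{\bc'}\le CN^{d+1}\norm{\bc}$ and $n^{-1/2}\sum_sc_s'q(\theta_s)=\int\bc\,q\,\dd\mu$ for all these polynomials. It follows that $|h_{\bc'}-h_{\bc}|\le C\ee^{-3N}(\norm{\bc}+\norm{\bc'})\le C\ee^{-N}$ on $\Omega$, as required.
\end{proof}

In one dimension the law is explicit. Let $\Omega=(-1,1)$ and $\cW=[-R,R]$, and put $a=\tanh R$. The map $\zeta=\tanh(Rz)$ sends $D$ to the plane slit along the real rays $|\zeta|\ge1$, and sends $\Omega$ to $(-a,a)$. The Schwarz--Christoffel map onto a rectangle gives
\[
u=\frac1{\mathbf K(\operatorname{sech}R)}\Bigl|\operatorname{Im}\int_0^\zeta\frac{\dd s}{\sqrt{(a^2-s^2)(1-s^2)}}\Bigr|,
\]
where $\mathbf K$ is the complete elliptic integral of the first kind as a function of the modulus. Differentiating in $y$ yields
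\begin{equation}\label{eq:explicit}
F(x,k)=\frac{|k|}R\,\mathbf K(\operatorname{sech}R)\sqrt{1-\frac{\cosh^2(Rx)}{\cosh^2R}} .
\end{equation}
Each frequency is therefore fitted first near the endpoints, and the fitted region advances toward the center. The Fourier decay of $\tanh(Rx)$ suggests the learning time $\exp(\pi|k|/R)$. The true exponent $2F(x,k)$ is strictly smaller at every point. As $R\to0$, its maximum behaves like $2|k|\log(4/R)$.

Finally, the local law tolerates substantial changes of the basis.

\begin{corollary}\label{cor:evolving}
Consider the class of width $n$ and the frequency range in Proposition~\ref{prop:tanh}. Suppose that, after each gradient step in $\bc$, the parameters $(w_s,b_s)$ with $s>n/2$ are updated by any rule that keeps $w_s\in\cW$ and does not increase the loss. Then, for a suitable $\kappa>0$, \eqref{eq:before} remains valid, and the inequality in \eqref{eq:after} holds at all but at most $\ee^{2(1+\delta)F(x,k)}$ iterations.
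\end{corollary}

\begin{proof}
Let $\norm f=1$ and $e_t=f-h^{(t)}$, and let $\Phi_t$ be the class at iteration $t$. Each gradient step decreases the loss by at least $\frac\eta2\norm{\Phi_t^*e_t}^2$. Hence
\[
\sum_t\eta\norm{\Phi_t^*e_t}^2\le1,\qquad\norm{e_t}\le1,\qquad\norm{\bc^{(t)}}\le\sqrt{\eta t}.
\]
All $\Phi_t$ satisfy (A1) with the same constants. Proposition~\ref{prop:packets}(a), applied to $h^{(t)}/2$, gives \eqref{eq:before}. The proof of Proposition~\ref{prop:tanh} also applies to the unchanged half of the features. Proposition~\ref{prop:packets}(b) for this half gives
\[
|\ip{e_t}{\psi_{x,k}}|\le\ee^{-\kappa|k|}+\ee^{(1+\delta/2)F(x,k)}\norm{\Phi_t^*e_t}.
\]
The last norm exceeds $\eta^{-1/2}\ee^{-(1+\delta)F(x,k)}$ at no more than $\ee^{2(1+\delta)F(x,k)}$ iterations. Decreasing $\kappa$ finishes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have determined when a linear class learns the many components of a uniformly random target in frequency order. Separate runs must be ordered, and frequency mixing must vanish on average. Spectrally accurate classes with decaying eigenvalues always reverse a positive proportion of pairs, for Gaussian targets of every power-law smoothness. For analytic classes, the order is restored by localization, and one norm $F(x,\cdot)$ at each point gives the exponential order of the learning times for every target.

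The results have limits. The equivalence in Theorem~\ref{thm:char} is proved for flat spectra. The proportion obtained in Theorem~\ref{thm:imp} is small, and we have not tried to optimize it. The local law is asymptotic in the frequency, in fixed dimension. Corollary~\ref{cor:evolving} requires bounded inner weights and, for its upper bound, a fixed half of the features. Further work may determine the limiting proportion of inversions for particular bases, and the local law for networks whose weights grow during training.

\end{document}
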